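# A Short Proof of Coverage for Rolling Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling conformal prediction (rolling-CP) compares a test point with every observation in a data stream, using a score function that may be retrained between comparisons. Cheng, Liang, and Barber (2026) proved that its coverage is at least $1-2\alpha$ for exchangeable data and arbitrary training procedures. We give a short counting proof of this theorem. The idea is to record the changing rankings on one leaderboard, on which the two points compared in any round occupy a uniformly random pair of slots. The proof allows ties and uses only sampling without replacement and Markov's inequality. It also recovers the finite-sample refinement and the convex ordering theorem of the original paper.

## 1 Introduction

The usual proof of validity for conformal prediction takes one line: if exchangeable data are scored symmetrically, then the rank of the test point is uniform, up to ties (Vovk et al., 2005). Sequential training destroys this symmetry. Each observation is scored by a different model, and later models depend on earlier observations.

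Cheng, Liang, and Barber (2026), henceforth CLB, introduced rolling-CP for this setting and showed that the lost symmetry costs at most a factor of two in miscoverage. Their argument is brief for i.i.d. data without ties, but the general theorem rests on an induction with conditional stochastic orders and comonotone couplings.

*Can the general theorem be proved by a direct count?* We show that it can, once ranks from different times are placed on a common scale.

### 1.1 Setting and background

Fix $n\ge1$, and write $N=n+1$, $[N]=\{1,\dots,N\}$, and $t_+=\max\{t,0\}$. The data $Z_1,\dots,Z_N$ take values in a measurable space $\mathcal Z$, and $Z_N$ is the test point. For each $i\in[n]$ we are given a measurable score function $s_i:\mathcal Z\times\mathcal Z^{i-1}\to\mathbb R$, whose second argument is the history $Z_{<i}=(Z_1,\dots,Z_{i-1})$. At level $\alpha\in(0,1)$, the rolling-CP set of CLB is

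$$
\mathcal C_n=\Big\{z\in\mathcal Z:\ \sum_{i=1}^n \mathbf 1\{s_i(z;Z_{<i})>s_i(Z_i;Z_{<i})\}<(1-\alpha)(n+1)\Big\}. \tag{1}
$$

Define the comparison events and the *rolling rank* of the test point by

$$
\mathcal A_i=\{s_i(Z_N;Z_{<i})>s_i(Z_i;Z_{<i})\},\qquad R=N-\sum_{i=1}^n\mathbf 1_{\mathcal A_i}\in[N].
$$

Exactly $R-1$ of the events $\mathcal A_i$ fail, and

$$
Z_N\notin\mathcal C_n\iff R\le\alpha N. \tag{2}
$$

**Organization and preview of main results.** The rolling rank need not be uniform, but we will see that it satisfies

$$
\mathbb E[(k-R)_+]\le\frac{k(k-1)}{2N}\qquad\text{for all }k\in[N],
$$

where the right side is the value for a uniform rank. Section 2.1 proves this inequality and the coverage theorem. Section 2.2 deduces the convex ordering theorem from the same inequality, and Section 3 discusses the scope of the argument.

### 1.2 Related work

Both theorems below are due to CLB, and our contribution is the proof. The only earlier proofs we know for exchangeable data are the two in their paper. The first (their Section 2.2 and Appendix A.1) establishes a decreasing convex ordering by induction on $n$. It relies on a coupling characterization of that order and on the extremality of comonotone sums.

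The second (their Appendices A.2 and D.1) is the closest to ours and is stated for scores without ties. It proves that certain sequential ranks are independent, selects comparisons by an adaptive threshold rule, and applies the pigeonhole principle and Markov's inequality. The resulting expectation is found by solving a two-parameter recursion.

We take the pigeonhole and Markov steps from CLB. In fact, without ties, their rule with budget $k-1$ selects the first $k-1$ rounds that close one of the top $k$ slots of our leaderboard. The new step is to construct the leaderboard and follow the test point on it, which turns the expectation into $n$ equal terms, each given by counting pairs. The independence argument, the adaptive thresholds, and the recursion are then unnecessary, and the same proof covers ties and the convex ordering.

Other ingredients have precedents as well. Converting sequential ranks into a permutation by choosing among unused numbers is the classical factorial code (Laisant, 1888; Lehmer, 1960). Counting the $\binom k2$ games among $k$ players goes back to Landau (1953) and underlies the jackknife+ guarantee of Barber et al. (2021). Gasparin (2026) uses counting to prove a convex ordering for the jackknife+; that result concerns symmetric leave-one-out scores and does not cover rolling-CP. The passage from a convex bound to a factor of two is familiar from averages of p-values and from p\*-values (Rüschendorf, 1982; Vovk and Wang, 2020; Wang, 2024).

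## 2 Main results

### 2.1 Marginal coverage guarantee

We prove Theorem 1 of CLB in the sharper form given in their Remark 1.

**Theorem 1 (Marginal coverage).** *If $Z_1,\dots,Z_{n+1}$ are exchangeable, then for all score functions $s_1,\dots,s_n$ and all $\alpha\in(0,1)$, the set (1) satisfies*

$$
\mathbb P(Z_{n+1}\in\mathcal C_n)\ \ge\ 1-\Big(2\alpha-\frac1{n+1}\Big)_+\ \ge\ 1-2\alpha .
$$

The proof uses one lemma, which we prove immediately afterwards.

**Lemma 1.** *If $Z_1,\dots,Z_N$ are exchangeable, then $\mathbb E[(k-R)_+]\le\binom k2/N$ for every $k\in[N]$.*

**Proof of Theorem 1.** Let $r=\lfloor\alpha N\rfloor$. By (2), miscoverage is the event $R\le r$, which is empty if $r=0$. For $r\ge1$ it suffices to show that $\mathbb P(R\le r)\le(2r-1)/N$. This is trivial if $2r>N$. Otherwise, Markov's inequality and Lemma 1 with $k=2r$ give

$$
\mathbb P(R\le r)\le\frac{\mathbb E[(2r-R)_+]}{r}\le\frac{2r-1}{N}.\qquad\square
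$$

**Proof of Lemma 1.** Shuffling the data by an independent uniform permutation preserves their law. After conditioning on the unshuffled data, we may therefore assume that $Z_1,\dots,Z_N$ are $N$ fixed items arriving in uniformly random order. The items carry labels, so they are distinct even when their values coincide.

*The leaderboard.* Start with open slots numbered $1,\dots,N$. In each round $i=1,\dots,n$, do the following.

1. Arrange the $N-i+1$ items other than $Z_1,\dots,Z_{i-1}$ in the $N-i+1$ open slots, giving smaller slot numbers to larger scores $s_i(\cdot\,;Z_{<i})$ and breaking ties by label.
2. Let $\sigma_i$ be the slot holding $Z_i$, and let $\tau_i$ be the slot holding $Z_N$. Close slot $\sigma_i$ permanently.

*Each round compares a uniform pair of slots.* The first $i-1$ arrivals determine $\sigma_1,\dots,\sigma_{i-1}$ and the arrangement in round $i$. Given these arrivals, $(Z_i,Z_N)$ is a uniform ordered pair of distinct remaining items, so $(\sigma_i,\tau_i)$ is a uniform ordered pair of distinct open slots. Since this holds in every round, $(\sigma_1,\dots,\sigma_i,\tau_i)$ is a uniform sample without replacement from $[N]$. Its last two entries are thus uniform over all $Nn$ ordered pairs of distinct slots, and

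$$
\mathbb P(\tau_i<\sigma_i\le k)=\frac{\binom k2}{Nn}. \tag{3}
$$

*The count.* Every slot but one is eventually closed, so $\sigma_i\le k$ in at least $k-1$ rounds. The event $\mathcal A_i$ fails in at most $R-1$ of these rounds, and whenever it holds we have $\tau_i<\sigma_i$. Therefore

$$
(k-R)_+\le\sum_{i=1}^n\mathbf 1\{\tau_i<\sigma_i\le k\}.
$$

By (3), the right side has expectation $\binom k2/N$. $\square$

This completes the proof of the coverage guarantee. A small example illustrates the construction.

**Example 1.** Suppose four items arrive in the order $b,d,a,c$, so that $c$ is the test point. A cross marks a closed slot.

| Round $i$ | Order under $s_i$ | Slot 1 | Slot 2 | Slot 3 | Slot 4 | $(\sigma_i,\tau_i)$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | $a>b>c>d$ | $a$ | $b$ | $c$ | $d$ | $(2,3)$ |
| 2 | $c>d>a$ | $c$ | × | $d$ | $a$ | $(3,1)$ |
| 3 | $a>c$ | $a$ | × | × | $c$ | $(1,4)$ |

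Only $\mathcal A_2$ holds, so $R=3$. With a single fixed score function no item would ever move, and in the absence of ties $R$ would be the slot of the test point. Retraining moves the test point around the board, but it cannot change the law of any one pair $(\sigma_i,\tau_i)$.

### 2.2 Convex ordering

CLB obtain coverage from a stronger statement, their Theorem 2, about the statistic $p_{\mathsf{rolling}}=R/N$. Our proof of coverage did not need this statement, but it also follows from Lemma 1.

**Theorem 2 (Decreasing convex order).** *Let $Z_1,\dots,Z_N$ be exchangeable and let $U$ be uniform on $[N]$. For all score functions and every nonincreasing convex $f:\mathbb R\to\mathbb R$,*

$$
\mathbb E[f(p_{\mathsf{rolling}})]\le\mathbb E[f(U/N)].
$$

**Proof of Theorem 2.** We use the standard expansion of a convex function in positive parts. Set $d_k=f(\frac{k-1}N)-f(\frac kN)$ for $2\le k\le N$, and $d_{N+1}=0$. The assumptions on $f$ give $d_2\ge\dots\ge d_N\ge d_{N+1}$. For $j\in[N]$,

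$$
f(j/N)=f(1)+\sum_{k=2}^N(d_k-d_{k+1})(k-j)_+ ,
$$

because the two sides agree at $j=N$ and both drop by $d_{j+1}$ as $j$ increases to $j+1$. The coefficients $d_k-d_{k+1}$ are nonnegative, and Lemma 1 gives

$$
\mathbb E[(k-R)_+]\le\binom k2\Big/N=\mathbb E[(k-U)_+].
$$

Substituting $j=R$ and $j=U$ in the expansion and taking expectations proves the claim. $\square$

**Remark 1.** Lemma 1 and Theorem 2 hold with equality for a single fixed score function without ties, since $R$ is then uniform. The factor of two in Theorem 1 is also optimal, as CLB show in their Proposition 1.

## 3 Discussion

The validity of rolling-CP comes down to one symmetry that survives retraining: each comparison involves a uniform pair of leaderboard slots. The dependence between rounds may be complicated, but linearity of expectation lets us ignore it. Randomized training is covered by conditioning on a seed independent of the data. We have not addressed the training-conditional and stability results of CLB, which concern i.i.d. data.

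The argument does use the fact that each round orders the remaining items. Suppose instead that $N=3$ and the first comparison is cyclic, as in rock–paper–scissors, while the second favors whichever item beats $Z_1$. Then $\mathbb P(R=1)=1/2$, which exceeds the bound of $1/3$ from Lemma 1 with $k=2$. We leave open whether the weaker $1-2\alpha$ guarantee extends to such nontransitive comparisons.
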